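Claude

*Autonomous unpublished manuscript*

Research Article

# Implicit Extragradient Nets for Quasimonotone Hierarchical Variational Inequalities without Weak Continuity

Yao and Liou proved the strong convergence of an implicit extragradient net for a hierarchical variational inequality governed by an inverse strongly monotone mapping $A$ and a contraction. We study the same net in a Hilbert space when $A$ is continuous and quasimonotone, has one-sided Lipschitz constant $\ell$, and the step size satisfies $\lambda\ell<2$. If the variational inequality for $A$ and its dual have the same nonempty solution set, then every net of solutions converges strongly to the hierarchical solution. No weak continuity is assumed, and the constant $2$ is sharp. Under these hypotheses the net exists for small parameters if the dimension is finite or $A$ is sufficiently smooth, but it can fail to exist in general. When the second projection step is omitted, we prove existence for every continuous quasimonotone $A$, provided that the dual problem is solvable or the constraint set is bounded. The solutions can then be chosen to converge strongly to a solution of the variational inequality, with no condition on the step size or on the zeros of $A$.

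## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. The solution sets of the variational inequality and of its dual are

$$
\begin{aligned}
S=\mathrm{VI}(C,A)&=\{z\in C:\langle Az,q-z\rangle\ge0,\ \forall q\in C\},\\
M&=\{z\in C:\langle Aq,q-z\rangle\ge0,\ \forall q\in C\}.
\end{aligned}\tag{1.1}
$$

Given a contraction $f:C\to H$, the hierarchical problem $\mathrm{HVI}(C,A,f)$ asks for

$$
z\in S\quad\text{with}\quad\langle (I-f)z,p-z\rangle\ge0,\quad\forall p\in S.\tag{1.2}
$$

Starting from Korpelevich's method [1], Yao and Liou [2] introduced the net

$$
y_t=P_C[tf(x_t)+(1-t)(x_t-\lambda Ax_t)],\qquad x_t=P_C[y_t-\lambda Ay_t].\tag{1.3}
$$

They showed that it converges in norm to the solution of (1.2) as $t\to0^+$, if that problem is solvable, $A$ is $\alpha$-inverse strongly monotone, and $0<\lambda<2\alpha$. Their proof rests on the nonexpansivity of $I-\lambda A$.

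Wider classes of mappings have been treated by other schemes. Maingé [3] allowed monotone Lipschitz mappings, and the recent quantitative results [4–6] also have a monotone lower level. Beyond monotonicity, the usual difficulty is to show that weak cluster points are solutions. The Tikhonov net for a pseudomonotone problem converges in finite dimensions [7], and in Hilbert spaces under weak continuity or weak semicontinuity hypotheses [8, 9]. Hypotheses of this kind also occur in extragradient methods for pseudomonotone hierarchical problems [10]. For quasimonotone mappings, [11, 12] combine them with restrictions on the zeros of $A$. The method of [13] needs no monotonicity, but it concerns a single-level problem in $\mathbb R^n$.

In this paper we show that quasimonotonicity itself makes the implicit net relatively norm compact, so that weak continuity can be dropped. For continuous quasimonotone $A$ we obtain the following results.

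1. Suppose that $S=M\neq\emptyset$, which holds for every solvable pseudomonotone problem. Suppose also that $\langle Ax-Ay,x-y\rangle\le\ell\|x-y\|^2$ on $C$, with $\lambda\ell<2$. Then every net of solutions of (1.3) converges strongly to the solution of (1.2) (Theorem 3.4). Taking $\ell=1/\alpha$ recovers the theorem of [2], with its whole range of steps.
2. Under the same hypotheses, (1.3) is solvable for small $t$ if $\dim H<\infty$, or if $A''$ exists and is uniformly continuous on bounded sets (Theorem 3.6). Without an extra assumption, solvability can fail even for an $\alpha$-inverse strongly monotone mapping as soon as $\lambda>2\alpha$ (Proposition 3.7).
3. Suppose only that $M\ne\emptyset$ or that $C$ is bounded. If the second step of (1.3) is omitted, the equation is solvable for all $\lambda>0$ and $t\in(0,1)$, and suitable solutions converge strongly to a point $z\in S$. This point satisfies the inequality in (1.2) for all $p\in M$ (Theorem 3.5).

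## 2. Preliminaries

A mapping $A:C\to H$ is *quasimonotone* if, for all $x,y\in C$,

$$
\langle Ax,y-x\rangle>0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0.\tag{2.1}
$$

It is *pseudomonotone* if the same conclusion follows from $\langle Ax,y-x\rangle\ge0$. It has *one-sided Lipschitz constant* $\ell\ge0$ if

$$
\langle Ax-Ay,x-y\rangle\le\ell\|x-y\|^2,\quad\forall x,y\in C.\tag{2.2}
$$

It is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$, or equivalently if $I-2\alpha A$ is nonexpansive. Such a mapping is continuous and pseudomonotone, and it satisfies (2.2) with $\ell=1/\alpha$. Continuity always refers to the norm topology.

For $y\in C$, the metric projection is characterized by

$$
y=P_Cw\iff\langle w-y,q-y\rangle\le0,\quad\forall q\in C.\tag{2.3}
$$

Throughout, $f:C\to H$ is a contraction with constant $\rho\in[0,1)$, and $F=I-f$. Then

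$$
\langle Fx-Fy,x-y\rangle\ge(1-\rho)\|x-y\|^2.\tag{2.4}
$$

For each nonempty closed convex $C'\subset C$, the set $\mathrm{VI}(C',F)$ consists of the unique fixed point of $P_{C'}f$. We also put

$$
Z=\{z\in C:\langle Az,q-z\rangle=0,\ \forall q\in C\}.
$$

When $C$ has interior points, $Z$ is the set of zeros of $A$.

The first lemma is known. We include its short proof.

**Lemma 2.1** (see [13, 14]). *Let $A$ be continuous and quasimonotone. Then $M$ is closed and convex, and $M\subset S\subset M\cup Z$. Moreover, $S=M$ if $A$ is pseudomonotone or $Z=\emptyset$.*

*Proof.* The set $M$ is cut out of $C$ by closed affine inequalities. If $z\in M$ and $q\in C$, test the dual inequality at $z+s(q-z)$, divide by $s$, and let $s\to0^+$. This gives $z\in S$.

If $z\in S\setminus Z$, choose $q_0\in C$ with $\langle Az,q_0-z\rangle>0$. For $q\in C$ and $q_s=(1-s)q+sq_0$, $0<s<1$, we have $\langle Az,q_s-z\rangle>0$, and so $\langle Aq_s,q_s-z\rangle\ge0$. Letting $s\to0^+$ gives $z\in M$. For pseudomonotone $A$, the inclusion $S\subset M$ is immediate. □

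The next lemma uses local solutions of the dual problem, an idea of Aussel and Hadjisavvas [15].

**Lemma 2.2.** *Let $A$ be continuous and quasimonotone, and let $\{w_\nu\}\subset C$ be a net converging weakly to $w$.*

*(a) Suppose that, for each $q\in C$ in some norm neighborhood of $w$, one has $\langle Aw_\nu,q-w_\nu\rangle>0$ eventually. Then $w\in S$.*

*(b) If $S=M$ and $\{Aw_\nu\}$ is bounded, then $\liminf\langle Aw_\nu,w_\nu-w\rangle\ge0$.*

*Proof.* (a) For such $q$, (2.1) gives $\langle Aq,q-w_\nu\rangle\ge0$ eventually, hence $\langle Aq,q-w\rangle\ge0$. Given $q'\in C$, take $q=w+s(q'-w)$, divide by $s$, and let $s\to0^+$.

(b) Otherwise $\langle Aw_\nu,w-w_\nu\rangle\ge c>0$ along a subnet. Since $\{Aw_\nu\}$ is bounded, (a) applies to this subnet. Thus $w\in S=M$, so that $\langle Aw_\nu,w-w_\nu\rangle\le0$, a contradiction. □

We will also use the following classical facts.

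**Lemma 2.3** (Hartman and Stampacchia [16]). *If $D$ is a nonempty finite subset of a Hilbert space $H$ and $B:\operatorname{conv}D\to H$ is continuous, then $\mathrm{VI}(\operatorname{conv}D,B)\neq\emptyset$.*

**Lemma 2.4** (Darbo [17]). *A continuous self-mapping of a nonempty bounded closed convex subset of a Banach space has a fixed point if it multiplies the Kuratowski measure of noncompactness of every subset by at most a fixed constant less than one.*

**Lemma 2.5** (see [18]). *(a) If the connected component of a point $u$ in a compact metric space misses a closed set, then some open and closed neighborhood of $u$ misses that set.*

*(b) If a connected space is the union of two closed sets with exactly one common point, then both sets are connected.*

**Lemma 2.6** (Benyamini and Sternfeld [19]). *In an infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

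## 3. Main Results

We allow the two steps of (1.3) to have different sizes.

**Algorithm 1.** Let $\lambda>0$ and $\mu\ge0$. For $t\in(0,1)$, choose $x_t,y_t\in C$ with

$$
\begin{aligned}
y_t&=P_C[tf(x_t)+(1-t)(x_t-\lambda Ax_t)],\\
x_t&=P_C[y_t-\mu Ay_t].
\end{aligned}\tag{3.1}
$$

For $\mu=\lambda$ this is (1.3). For $\mu=0$ it becomes

$$
x_t=P_C[tf(x_t)+(1-t)(x_t-\lambda Ax_t)].\tag{3.2}
$$

Our condition on the steps is

$$
\mu=0,\qquad\text{or}\qquad\mu>0\ \text{ and (2.2) holds with }\ \ell<\frac1\lambda+\frac1\mu.\tag{3.3}
$$

*Remark 3.1.* The contraction principle no longer applies to (3.1), and solutions need not be unique. We first prove convergence for an arbitrary choice of solutions, and then turn to existence.

**Lemma 3.2.** *Assume (3.3). There is $\kappa\ge0$, depending only on $\lambda,\mu,\ell$ and equal to zero if $\mu=0$, with the following property. Let $(x,y)$ solve (3.1), and put $\tau=t/(1-t)$ and $v=f(x)-y$. Then*

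$$
\|x-y\|\le\kappa\tau\|v\|,\tag{3.4}
$$

$$
\lambda\langle Ax,q-x\rangle+\mu\langle Ay,q-y\rangle\ge\tau\big(\langle v,q-y\rangle-\kappa\tau\|v\|^2\big),\quad\forall q\in C.\tag{3.5}
$$

*If $p\in M$ and $\kappa\tau\le(1-\rho)/84$, then also*

$$
\langle v,p-y\rangle\le\kappa\tau\|v\|^2,\qquad\max\{\|x-p\|,\|y-p\|\}\le\frac{3\|Fp\|}{1-\rho}.\tag{3.6}
$$

*Proof.* Put $d=x-y$. By (2.3), the system (3.1) is equivalent to

$$
\lambda\langle Ax,q-y\rangle\ge\langle d+\tau v,q-y\rangle,\qquad\mu\langle Ay,q-x\rangle\ge-\langle d,q-x\rangle,\quad\forall q\in C.\tag{3.7}
$$

If $\mu=0$, then $d=0$, and (3.4) and (3.5) hold with $\kappa=0$.

Let $\mu>0$. Taking $q=x$ in the first inequality and $q=y$ in the second, we get

$$
\lambda\langle Ax,d\rangle\ge\|d\|^2-\tau\|v\|\|d\|,\qquad-\mu\langle Ay,d\rangle\ge\|d\|^2.\tag{3.8}
$$

Divide these by $\lambda$ and $\mu$, add, and use (2.2). It follows that $\|d\|\le\kappa_0\tau\|v\|$, where $\kappa_0=(1+\lambda/\mu-\lambda\ell)^{-1}$. From (2.2) and (3.8) we also obtain

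$$
\langle Ax,d\rangle\le\ell\|d\|^2,\qquad-\langle Ay,d\rangle\le\ell\|d\|^2+\frac\tau\lambda\|v\|\|d\|.
$$

The sum of the inequalities in (3.7) reads

$$
\lambda\langle Ax,q-x\rangle+\mu\langle Ay,q-y\rangle\ge\tau\langle v,q-y\rangle+\|d\|^2-\lambda\langle Ax,d\rangle+\mu\langle Ay,d\rangle.
$$

Hence (3.4) and (3.5) hold with $\kappa=\max\{\kappa_0,\ (\lambda+\mu)\ell\kappa_0^2+\mu\kappa_0/\lambda\}$.

For $q=p\in M$, the left side of (3.5) is nonpositive. This gives the first part of (3.6). Put $a=\|Fp\|$, $r=\|y-p\|$, and $\sigma=\kappa\tau$. Since $\|f(x)-f(p)\|\le\rho(r+\sigma\|v\|)$, we have

$$
\|v\|\le2a+4r,\qquad(1-\rho)r^2-ar-\sigma r\|v\|\le\langle v,p-y\rangle\le\sigma\|v\|^2.
$$

If $r>a$, then $\|v\|\le6r$, and so $(1-\rho)r^2\le ar+42\sigma r^2$. Thus $r\le2a/(1-\rho)$ in all cases. Finally, $\|x-p\|\le r+\sigma(2a+4r)\le3a/(1-\rho)$. □

The following lemma takes the place of weak continuity.

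**Lemma 3.3.** *Let $A$ be quasimonotone, and assume (3.3). Let $\{(x_n,y_n)\}$ be a bounded sequence of solutions of (3.1) with parameters $t_n\in(0,1)$. If $t_n\to0$, or if $\mu=0$, then $\{y_n\}$ has a norm convergent subsequence.*

*Proof.* The vectors $v_n=f(x_n)-y_n$ are bounded, and $\kappa\tau_n\to0$. Hence $\|x_n-y_n\|\to0$. After passing to a subsequence, we have

$$
x_n\rightharpoonup z,\qquad y_n\rightharpoonup z,\qquad v_n\rightharpoonup\bar v,\qquad\|y_n-z\|\to\gamma,
$$

with $z\in C$. Suppose that $\gamma>0$. Since $\|v_n+Fy_n\|\to0$, (2.4) gives

$$
\liminf_{n\to\infty}\langle v_n,z-y_n\rangle\ge c:=(1-\rho)\gamma^2.\tag{3.9}
$$

Fix $m$ so large that

$$
\langle v_m,z-y_m\rangle>\kappa\tau_m\|v_m\|^2,\qquad|\langle\bar v,x_m-z\rangle|\le\frac c2,\qquad|\langle\bar v,y_m-z\rangle|\le\frac c2.
$$

By (3.5) with $q=z$, some $w\in\{x_m,y_m\}$ satisfies $\langle Aw,z-w\rangle>0$. The vector $Aw$ is now fixed. By weak convergence, $\langle Aw,x_n-w\rangle$ and $\langle Aw,y_n-w\rangle$ are positive for large $n$. Quasimonotonicity then yields

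$$
\langle Ax_n,w-x_n\rangle\le0,\qquad\langle Ay_n,w-y_n\rangle\le0.
$$

Applying (3.5) with $q=w$, we find $\limsup_n\langle v_n,w-y_n\rangle\le0$. But (3.9) shows that

$$
\liminf_{n\to\infty}\langle v_n,w-y_n\rangle\ge\langle\bar v,w-z\rangle+c\ge\frac c2.
$$

This contradiction proves that $\gamma=0$. □

**Theorem 3.4.** *Let $A$ be continuous and quasimonotone, let $M\ne\emptyset$, and assume (3.3). Let $(x_t,y_t)$ be any solutions of (3.1), given for a set of parameters accumulating at $0$. Then every sequence $t_n\to0$ in this set has a subsequence along which $x_t$ converges in norm. Each limit $z$ satisfies*

$$
z\in S,\qquad\langle(I-f)z,p-z\rangle\ge0,\quad\forall p\in M.\tag{3.10}
$$

*If $S=M$, in particular if $A$ is pseudomonotone or $Z=\emptyset$, then $x_t$ and $y_t$ converge in norm, as $t\to0^+$, to the unique solution of $\mathrm{HVI}(C,A,f)$. For $f=0$, this is the element of least norm in $\mathrm{VI}(C,A)$.*

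*Proof.* By Lemma 3.2, the solutions are bounded for small $t$, and $\|x_t-y_t\|=O(t)$. Lemma 3.3 provides the convergent subsequences. Let $z$ be a limit. The first equation in (3.1) gives $z=P_C[z-\lambda Az]$, so $z\in S$. The first inequality in (3.6) gives $\langle f(z)-z,p-z\rangle\le0$ for every $p\in M$. This proves (3.10).

If $S=M$, this set is closed and convex, and (3.10) says that $z$ is the unique point of $\mathrm{VI}(S,F)$. All subsequential limits therefore coincide, and the net converges. For $f=0$ we have $z=P_S0$. □

Next we consider (3.2). Here we need neither (2.2) nor the equality $S=M$, and existence is part of the conclusion.

**Theorem 3.5.** *Let $A$ be continuous and quasimonotone, and let $\lambda>0$. Suppose that $M\neq\emptyset$ or that $C$ is bounded. Then (3.2) has a solution for every $t\in(0,1)$. Solutions $x_t$ can be chosen to converge in norm, as $t\to0^+$, to a point $z$ satisfying (3.10).*

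*If $f=0$, then (3.2) has a unique solution of least norm. This solution can be taken as $x_t$, and then*

$$
\|x_s-x_t\|^2\le\|x_s\|^2-\|x_t\|^2,\quad0<s<t<1.\tag{3.11}
$$

*Proof.* For $t\in[0,1]$, put

$$
B_t=tF+(1-t)\lambda A,\qquad E_t=\mathrm{VI}(C,B_t).
$$

For $0<t<1$, the set $E_t$ is the solution set of (3.2). Also $E_0=S$, and $E_1$ consists of one point $u_0$. By continuity, the graph $\{(t,x):x\in E_t\}$ is closed.

Let $\Sigma$ be the norm closure of $\bigcup_{0<t\le1}E_t$. It is bounded, by hypothesis or by (3.6) with $\kappa=0$. Hence it is compact by Lemma 3.3. Each of its points belongs to $E_t$ for some $t\in[0,1]$. Let $\Gamma$ be the connected component of $u_0$ in $\Sigma$.

*Step 1: $\Gamma$ meets $S$.* We use a cutoff of the kind familiar from Leray–Schauder continuation [20]. Suppose that $\Gamma\cap S=\emptyset$. By Lemma 2.5(a), there is a compact, relatively open set $U\subset\Sigma$ with $u_0\in U$ and $U\cap S=\emptyset$. Choose $\delta>0$ such that

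$$
\operatorname{dist}(x,U)\le\delta\ \Longrightarrow\ x\notin S\cup(\Sigma\setminus U).\tag{3.12}
$$

Since $U$ is compact and the graph is closed, there is $t_1\in(0,1)$ with $U\cap E_{t_1}=\emptyset$. Define

$$
\theta(x)=t_1+(1-t_1)\min\{1,\operatorname{dist}(x,U)/\delta\}.
$$

For each finite set $D\subset C$ containing $u_0$, Lemma 2.3 gives $w_D\in\operatorname{conv}D$ with

$$
\langle B_{\theta(w_D)}w_D,q-w_D\rangle\ge0,\quad\forall q\in\operatorname{conv}D.\tag{3.13}
$$

If $\theta(w_D)=1$, then $w_D\in\mathrm{VI}(\operatorname{conv}D,F)=\{u_0\}$, contrary to $\theta(u_0)=t_1$. Thus $\theta(w_D)<1$ and $\operatorname{dist}(w_D,U)<\delta$.

Direct the sets $D$ by inclusion. Along a subnet, $w_D\rightharpoonup w\in C$ and $\|w_D-w\|\to\gamma$. The compactness of $U$ and the weak lower semicontinuity of the norm give $\operatorname{dist}(w,U)\le\delta$.

Suppose that $\gamma>0$. By (2.4), $\liminf\langle Fw_D,w_D-w\rangle>0$. Since $\{Fw_D\}$ is bounded, every $q\in C$ near $w$ satisfies $\langle Fw_D,q-w_D\rangle<0$ eventually. Also $q\in D$ eventually, and then (3.13) forces $\langle Aw_D,q-w_D\rangle>0$. Lemma 2.2(a) gives $w\in S$, contrary to (3.12).

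Hence $\gamma=0$. Passing to the limit in (3.13), we obtain $w\in E_{\theta(w)}\subset\Sigma$. By (3.12), $w\in U$, so $\theta(w)=t_1$. This contradicts the choice of $t_1$.

*Step 2: an order on $\Gamma$.* For $x,y\in\Sigma$, write $x\preceq y$ if $\langle Fx,y-x\rangle\ge0$. This relation is closed and reflexive, and it is antisymmetric by (2.4). Moreover, $u_0\preceq y$ for every $y\in\Sigma$.

Any two points are comparable. Indeed, let $x\in E_s$ and $y\in E_t$ with $s,t>0$, and suppose that $\langle Fx,y-x\rangle<0$. Then $s<1$ and $\langle Ax,y-x\rangle>0$. Therefore

$$
t\langle Fy,x-y\rangle\ge(1-t)\lambda\langle Ay,y-x\rangle\ge0,
$$

that is, $y\preceq x$. Comparability extends to all of $\Sigma$ by closedness.

Transitivity on $\Gamma$ follows from connectedness, as in Michael's work on selections [21]. For $y\in\Gamma$, put

$$
\Gamma_y=\{x\in\Gamma:x\preceq y\},\qquad\Gamma^y=\{x\in\Gamma:y\preceq x\}.
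$$

These compact sets cover $\Gamma$ and meet only at $y$, so they are connected by Lemma 2.5(b). Let $y,w\in\Gamma$ with $y\preceq w$ and $y\ne w$. Then $w\notin\Gamma_y$, so $\Gamma_w$ and $\Gamma^w$ divide $\Gamma_y$ into disjoint closed parts. Since $y\in\Gamma_w$, it follows that $\Gamma_y\subset\Gamma_w$.

Thus the nonempty compact sets $\Gamma_y\cap S$, $y\in\Gamma\cap S$, form a chain. Let $z$ belong to all of them. By antisymmetry,

$$
\Gamma_z\cap S=\{z\}.\tag{3.14}
$$

*Step 3: existence and convergence.* We claim that a compact connected set $K\subset\Sigma$ meeting $E_1$ and $E_s$ also meets $E_t$ for every $t\in[s,1]$. The sets

$$
K\cap\bigcup_{0\le r\le t}E_r,\qquad K\cap\bigcup_{t\le r\le1}E_r
$$

are nonempty and closed, and they cover $K$. So some $x\in K$ lies in $E_r\cap E_{r'}$ with $r\le t\le r'$. Since $B_t$ is a convex combination of $B_r$ and $B_{r'}$, we get $x\in E_t$.

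Apply the claim to $K=\Gamma_z$ and $s=0$, and choose any $x_t\in E_t\cap\Gamma_z$. This net lies in a compact set, and its cluster points as $t\to0^+$ lie in $\Gamma_z\cap S$. By (3.14), $x_t\to z$. The inequality in (3.10) follows from Theorem 3.4 if $M\ne\emptyset$, and is vacuous otherwise.

*Step 4: the case $f=0$.* Now $x\preceq y$ means that $\|x-y\|^2\le\|y\|^2-\|x\|^2$. The norm is therefore injective on $\Sigma$ and determines the order. In particular, the compact set $E_t$ has a unique element $x_t$ of least norm. Since $E_t$ meets $\Gamma_z$, we have $\|u_0\|\le\|x_t\|\le\|z\|$. The connected set $\Gamma_z$ contains a point of norm $\|x_t\|$, so $x_t\in\Gamma_z$ and $x_t\to z$. For $s<t$, the set $\Gamma_{x_s}$ meets $E_t$ by Step 3. Hence $x_t\preceq x_s$, which is (3.11). □

We return to the existence of the original net (1.3).

**Theorem 3.6.** *Let $A$ be continuous and quasimonotone, let $M\ne\emptyset$, and let (2.2) hold with $\lambda\ell<2$. Then (1.3) has a solution for all sufficiently small $t>0$ in each of the following cases.*

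*(a) $A=A_1+A_2$, where $A_1$ is $(\lambda/2)$-inverse strongly monotone and $A_2$ maps bounded sets into relatively compact sets. This holds with $A_1=0$ if $\dim H<\infty$.*

*(b) $S=M$, the mapping $A$ is of class $C^2$ on an open set containing $C$, and $A''$ is uniformly continuous on bounded subsets of $C$.*

*Proof.* Fix $p\in M$, and let $C'$ be the intersection of $C$ with the closed ball of center $p$ and radius $1+3\|Fp\|/(1-\rho)$. It suffices to solve (1.3) with $C'$ in place of $C$. Indeed, Lemma 3.2 applied on $C'$ puts both points in the open ball when $t$ is small. The inequalities (3.7) then extend from $C'$ to $C$ by convexity.

(a) Since $I-\lambda A_1$ is nonexpansive, $I-\lambda A$ does not increase the Kuratowski measure. Hence the continuous self-mapping

$$
P_{C'}(I-\lambda A)P_{C'}[tf+(1-t)(I-\lambda A)]
$$

of $C'$ multiplies this measure by at most $1-(1-\rho)t$. Lemma 2.4 gives a fixed point.

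(b) On the bounded convex set $C'$, the mapping $A''$ has a bound $\beta$ and a modulus of continuity $\omega$. In particular, $A$ is bounded on $C'$. Put $V=\sup_{x,y\in C'}\|f(x)-y\|$, fix $k>V/(2-\lambda\ell)$, and let $\varepsilon=k\tau$, where $\tau=t/(1-t)$. Define

$$
\begin{aligned}
W&=\{(x,y)\in C'\times C':\|x-y\|\le\varepsilon\},\\
T(x,y)&=\big(x-y+\lambda Ay,\ \ y-x+\lambda Ax+\tau(y-f(x))\big).
\end{aligned}
$$

We first show that $\mathrm{VI}(W,T)\ne\emptyset$ for small $t$. For each nonempty finite $D\subset W$, choose $(x_D,y_D)\in\mathrm{VI}(\operatorname{conv}D,T)$. Pass to a subnet converging weakly to $(x,y)\in W$. Put $d_D=x_D-y_D$ and $m_D=(x_D+y_D)/2$, with weak limits $d$ and $m$. Write $\Delta x=x_D-x$, and similarly $\Delta y,\Delta d,\Delta m$. We may assume that $\|\Delta d\|\to X$ and $\|\Delta y\|\to Y$.

Eventually $(x,y)\in D$, and then

$$
\begin{aligned}
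0&\ge\langle T(x_D,y_D),(\Delta x,\Delta y)\rangle\\
&=\langle d_D,\Delta d\rangle+\tau\langle y_D-f(x_D),\Delta y\rangle\\
&\quad-\frac\lambda2\langle Ax_D-Ay_D,\Delta d\rangle+\lambda\langle Ax_D+Ay_D,\Delta m\rangle.
\end{aligned}\tag{3.15}
$$

The increments tend weakly to zero, so a fixed vector may be subtracted from the first factor of each term without changing its limiting behavior. The first two terms together have lower limit at least $X^2+\tau(1-\rho)Y^2-\tau XY$.

For the third term, let $w,q,q'\in C$. Apply (2.2) to $w+s(q-w)$ and $w+s(q'-w)$, divide by $s^2$, and let $s\to0^+$. This shows that $\langle A'(w)h,h\rangle\le\ell\|h\|^2$ for $h\in C-C$. Note that $\Delta d\in2(C-C)$. Put

$$
Q_D=\int_0^1A'(y_D+sd_D)\,ds,\qquad Q=\int_0^1A'(y+sd)\,ds.
$$

Then $Ax_D-Ay_D=Qd+Q_D\Delta d+(Q_D-Q)d$, and $\|Q_D-Q\|\le\beta(\|\Delta y\|+\|\Delta d\|)$. Consequently,

$$
\limsup\langle Ax_D-Ay_D,\Delta d\rangle\le\ell X^2+\beta\varepsilon X(X+Y).
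$$

For the last term, let $e(a,b)=Aa+Ab-2A((a+b)/2)$. For $(a,b)\in W$ we have

$$
\Big\|A'(a)+A'(b)-2A'\Big(\frac{a+b}2\Big)\Big\|\le\varepsilon\omega(\varepsilon),\qquad\|A'(a)-A'(b)\|\le\beta\varepsilon.
$$

Integrating the derivative of $e$ along a segment in the convex set $W$, we get

$$
\|e(x_D,y_D)-e(x,y)\|\le\varepsilon\omega(\varepsilon)\|\Delta m\|+\beta\varepsilon\|\Delta d\|.
$$

Moreover, $\liminf\langle Am_D,\Delta m\rangle\ge0$ by Lemma 2.2(b), and $\|\Delta m\|\le\|\Delta y\|+\|\Delta d\|$. Inserting these estimates in (3.15) gives

$$
\begin{aligned}
0\ge{}&\Big(1-\frac{\lambda\ell}2\Big)X^2+\tau(1-\rho)Y^2-\tau XY\\
&-\lambda\varepsilon\omega(\varepsilon)(X+Y)^2-\frac32\lambda\beta\varepsilon X(X+Y).
\end{aligned}
$$

As $\tau\to0$, the coefficients of $X^2$, $Y^2$, and $XY$ are $1-\lambda\ell/2+O(\tau)$, $\tau(1-\rho+o(1))$, and $O(\tau)$, respectively. They do not depend on the subnet. The quadratic form is thus positive definite for small $t$, and so $X=Y=0$. The subnet converges in norm, and the continuity of $T$ gives $(x,y)\in\mathrm{VI}(W,T)$.

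Finally, test this variational inequality at $(y,x)\in W$. By (2.2), we obtain $(2-\lambda\ell)\|x-y\|\le\tau V$, whence $\|x-y\|<\varepsilon$. By convexity, $(x,y)\in\mathrm{VI}(C'\times C',T)$. This is (3.7) on $C'$ with $\mu=\lambda$. □

For an $\alpha$-inverse strongly monotone mapping, the contraction principle solves (1.3) when $\lambda\le2\alpha$. The next result shows that this range is exact, however small the Lipschitz constant may be. In particular, Theorem 3.6 needs some hypothesis such as (a) or (b). The slowly varying rotations in the proof are of the type used by John [22].

**Proposition 3.7.** *Let $C=H=\ell_2$, let $\lambda>2\alpha>0$, and let $L>0$. There are a constant mapping $f$ and an $\alpha$-inverse strongly monotone, $L$-Lipschitz mapping $A$ with $A0=0$ such that (1.3) has no solution along a sequence $t_n\to0^+$.*

*Proof.* By scaling $A$, we may assume that $\lambda=1$ and $\alpha<1/2$. Identify $H$ with complex $\ell_2$, equipped with the real part of its inner product. Let $f\equiv u$ with $\|u\|=1$. For $G=I-A$, the system reads

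$$
y=tu+(1-t)Gx,\qquad x=Gy.\tag{3.16}
$$

Fix $0<\varphi<\min\{1,L/2\}$. Let $\eta\in(0,1/10]$ be small, and put $c=1-\eta$. For $t_n\in(0,\eta]$, set

$$
k_n=(1-t_n)c^2,\qquad b_n=\frac{t_nu}{1-k_n},\qquad a_n=cb_n.
$$

Then $\eta\le1-k_n\le3\eta$, and $(a_n,b_n)$ solves (3.16) for $G=cI$ and $t=t_n$. Choose $t_n\to0$ so that $\|b_{n+1}\|\le\|b_n\|/2$. Any two distinct points of the family $\{a_n,b_n\}$, with indices $n$ and $m$, are at distance at least $\eta\max\{\|b_n\|,\|b_m\|\}$. Hence the closed balls of radius $s_n=\eta^2\|b_n\|/16$ about $a_n$ and $b_n$ are pairwise disjoint.

Put $r_n=\frac12s_ne^{-\varphi/\eta}$ and $\vartheta_n(r)=\min\{\varphi,\eta\log(s_n/r)\}$, with $\vartheta_n(0)=\varphi$. Thus $\vartheta_n=\varphi$ on $[0,2r_n]$. Let $\Psi$ be the identity outside the balls, and for $\|\xi\|\le s_n$ define

$$
\Psi(a_n+\xi)=a_n+e^{i\vartheta_n(\|\xi\|)}\xi,\qquad\Psi(b_n+\xi)=b_n+e^{-i\vartheta_n(\|\xi\|)}\xi.
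$$

Let $R$ be a retraction from Lemma 2.6, with Lipschitz constant $\Lambda$. Define

$$
g(a_n+\xi)=ce^{i\varphi}\,\frac{1-k_n}{k_n}\big(\xi-r_nR(\xi/r_n)\big),\quad\|\xi\|\le r_n,
$$

and $g=0$ elsewhere. Finally, set $G=c\Psi+g$ and $A=I-G$. On the balls of index $n$, we have $\|Gw-cw\|\le3s_n$ and $\|w\|\ge3\|b_n\|/4$. Therefore

$$
\|Gw-cw\|\le\frac{\eta^2}4\|w\|,\quad\forall w\in H.\tag{3.17}
$$

These mappings are continuous, and a segment avoiding $0$ meets only finitely many balls. Lipschitz bounds can thus be checked piecewise. Since $r'\log(r/r')\le r-r'$ for $0<r'\le r$, we obtain

$$
\operatorname{Lip}\Psi\le1+\eta,\qquad\operatorname{Lip}(\Psi-I)\le\varphi+\eta.
$$

Also $\operatorname{Lip}g\le5\eta(1+\Lambda)$. Hence $c\Psi$ is nonexpansive, and $A=\eta I-c(\Psi-I)-g$ is $L$-Lipschitz for small $\eta$.

Outside the balls $\|w-a_n\|<r_n$, the mapping $I-2\alpha A$ equals the nonexpansive mapping $(1-2\alpha)I+2\alpha c\Psi$. On each of these balls, its Lipschitz constant is at most

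$$
|1-2\alpha+2\alpha ce^{i\varphi}|+5\eta(1+\Lambda).
$$

This is less than one for small $\eta$, because $0<2\alpha<1$ and $e^{i\varphi}\ne1$. So $A$ is $\alpha$-inverse strongly monotone.

Suppose that $(x,y)$ solves (3.16) for $t=t_n$, and let $\delta=\max\{\|x-a_n\|,\|y-b_n\|\}$. By (3.17), $\|x\|\le\|y\|$ and

$$
\delta\le c\delta+\frac{\eta^2}4(\|b_n\|+\delta).
$$

Thus $\delta\le\eta\|b_n\|/2$. Among our balls, $x$ can therefore lie only in the one about $a_n$, and $y$ only in the one about $b_n$. In particular, $g(y)=0$.

If $\|x-a_n\|>r_n$, then $(x,y)$ solves (3.16) with the nonexpansive mapping $c\Psi$ in place of $G$. The only solution of that system is $(a_n,b_n)$, a contradiction. So $x=a_n+\xi$ with $\|\xi\|\le r_n$. Put

$$
h=\xi+\frac{1-k_n}{k_n}\big(\xi-r_nR(\xi/r_n)\big).
$$

Then $\|h\|\le2r_n$ and $y=b_n+(1-t_n)ce^{i\varphi}h$. The two rotations cancel, and $Gy=a_n+k_nh$. The equation $x=Gy$ becomes

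$$
\xi=\xi-(1-k_n)r_nR(\xi/r_n),
$$

which is impossible because $R$ takes values in the unit sphere. □

*Remark 3.8.* (1) The step condition (3.3) is sharp. Take $C=\mathbb R$, $f\equiv1$, and $Ax=(1/\lambda+1/\mu)x$. Then (3.1) gives $y_t=1$ for every $t$, although $S=\{0\}$. On the other hand, $\ell$ can be much smaller than the Lipschitz constant. A bounded skew-adjoint operator has $\ell=0$, so for it Theorems 3.4 and 3.6(b) apply with every $\lambda>0$, provided that $S\ne\emptyset$.

(2) The hypothesis $S=M$ cannot be dropped from the last part of Theorem 3.4. The mapping $Ax=x^2$ on $C=[-1,1]$ is quasimonotone, with $S=\{-1,0\}$ and $M=\{-1\}$. For $f\equiv-1/2$, problem (1.2) has no solution. For $f\equiv1$, $\lambda=1$, and $t\le1/3$, equation (3.2) is solved both by $-1$ and by a positive number tending to $0$. Thus a choice of solutions is needed in Theorem 3.5.

(3) Quasimonotonicity cannot be replaced by the condition $S=M\neq\emptyset$. In $C=\ell_2$, with basis $e_0,e_1,\dots$, put $u=3e_0$, $p_n=e_0+e_n$, and

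$$
Ax=x+\sum_{n\ge1}\max\{0,1-4\|x-p_n\|\}\Big(\frac{u-x}n-x\Big).
$$

The summands have disjoint supports, and $A$ is Lipschitz. On these supports, $\langle u-x,x\rangle=9/4-\|x-u/2\|^2>0$. Hence $\langle Ax,x\rangle>0$ for $x\neq0$, and $S=M=\{0\}$. Yet $p_n$ solves (3.2) for $f\equiv u$, $\lambda=1$, and $t=1/(n+1)$, and $\{p_n\}$ has no norm convergent subsequence.

(4) The existence proofs in Theorems 3.5 and 3.6 are topological. They do not supply an iteration for computing $x_t$.
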